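# Extended Formulations of Quasi-Polynomial Size for Mixed 0-1 Dual Network Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(V,E)$ be a digraph, let $I\subseteq V$, and let $M>0$ and $b_{uw}$ be integers. The mixed 0-1 dual network set consists of the solutions of

$$x_w-x_u\ge b_{uw}\ \ (uw\in E),\qquad 0\le x_v\le M\ \ (v\in V),\qquad x_j\in\{0,M\}\ \ (j\in I).$$

The known formulations of its convex hull can have exponential size. We prove that an exact extended formulation of size $2^{O(\log^7N)}$ always exists, where $N=|V|+\log M$. We do not give an efficient construction.

Formulations of quasi-polynomial size follow for two other sets. One is the set of feasible supplies of a transshipment over time. The other is the mixing set with several continuous variables and two divisible capacities, provided that its right-hand sides are at most polynomially many times the larger capacity in absolute value. With arbitrarily many divisible capacities, optimization over the latter set is NP-hard, and its formulations can need size exponential in the number of capacities.

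**Keywords:** mixed-integer programming, extended formulations, mixing sets, flows over time.

## 1 Introduction

Let $(V,E)$ be a digraph, let $I\subseteq V$, and let $M>0$ and $b_e$, $e\in E$, be integers. We study the set $DN$ of solutions of

$$x_w-x_u\ge b_e,\quad e=uw\in E,\tag{1}$$
$$0\le x_v\le M,\quad v\in V,\tag{2}$$
$$x_j\in\{0,M\},\quad j\in I.\tag{3}$$

Its 0-1 variables are $z_j=x_j/M$, $j\in I$. Rational data can be scaled, and any variable can be confined to an explicit list of values. So $DN$ covers bounded systems of difference constraints whose integer variables have polynomially bounded ranges. Such systems arise from mixing sets and lot-sizing [9, 13], from mixed-integer vertex covers [6] and from flows over time [10].

An *extended formulation* of a polyhedron is a linear system whose solution set projects onto it. Its *size* is the number of inequalities.

Conforti, Di Summa, Eisenbrand and Wolsey [4] gave an extended formulation for difference constraints with continuous and general integer variables. Its size depends on the number of fractional parts that occur at the vertices, and they showed that this number can be exponential. A union of polyhedra, one for each value of $z$, is also exponential. To our knowledge no subexponential bound was known for $\mathrm{conv}(DN)$. Zambelli [19] recently proved that optimization over mixed-integer dual network sets is strongly polynomial. Efficient optimization does not imply a small formulation, however, as the matching polytope shows [15].

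Our main result (Theorem 11) is that $\mathrm{conv}(DN)$ has an extended formulation of size $2^{O(\log^7N)}$, where $N=|V|+\log M$. No assumption is made on the digraph or on the fractional parts. The theorem is an existence statement, and it gives no such bound for integer variables of exponential range.

Conforti, Di Summa and Wolsey [5] found a compact formulation for the mixing set with divisible capacities. They asked about the complexity of optimizing over its version with several continuous variables, called $CAP$, and about formulations for it. The single-capacity case is due to Miller and Wolsey [13]. In Section 8 we answer both questions for general $CAP$: optimization is NP-hard and there is no compact formulation. In contrast, two capacities allow quasi-polynomial size when the right-hand sides are polynomially bounded in units of the larger capacity. We also obtain a linear program of quasi-polynomial size for transshipments over time, whereas time expansion gives pseudo-polynomial size.

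As in [5], our additional variables describe digits of the continuous variables. The argument runs as follows. The slack of a valid inequality is a sum of nonnegative terms, one for each arc. To evaluate these terms one must compare variables with numbers that depend on the inequality, and there are exponentially many such numbers. Hashing replaces the comparisons by few variables, but it makes errors. We show that the outcome of a comparison matters only after a short certificate of positive slack has been found. The total error is then a small fraction of the slack itself, and so the formulation is exact.

Several ingredients are borrowed. Section 2 adapts the lexicographically maximum flows over time of Hoppe and Tardos [10] and the greedy chains of Edmonds [7]. We lift by products as in [16] and argue by duality as in [3, 18]. Comparison by hashed prefixes is from [14], the use of random lines is from [2], and binary search along a path is from [11]. Protocols were used in [1] to obtain approximate formulations of quasi-polynomial size.

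## 2 A Description of conv(DN)

To confine $x_v$ to a list of integers in $[0,M]$, bound it by the extreme members. Then, for consecutive members $d<d'$, add a variable $\zeta\in\{0,M\}$ with $d'-M\le x_v-\zeta\le d$. This device also lets us enlarge $M$ to a power of two.

We assume that $DN\neq\varnothing$ and that $I$ contains two nodes $0,1$ with $x_0=0$ and $x_1=M$. We also assume that $E$ consists of all ordered pairs of distinct nodes, that $|b_e|\le M$, and that the arcs at node $0$ imply (2). Put $n=|V|$ and $\sigma_e(x)=x_w-x_u-b_e$ for $e=uw$.

The set $DN$ is closed under the componentwise minimum $\wedge$ and maximum $\vee$. Let $Z$ be the lattice of vectors $z(x)$, $x\in DN$. The *fiber* of $z\in Z$ is the polytope $\{x\in DN:z(x)=z\}$. Fibers are integral, so $\mathrm{conv}(DN)=\mathrm{conv}(X)$, where $X=DN\cap\mathbb Z^V$.

Fix $c\in\mathbb R^{V\setminus I}$ and let $f(z)$ be the minimum of $cx$ over the fiber of $z$. A *flow* is a vector $\phi\in\mathbb R^E_+$ with net inflow $c_v$ at every $v\notin I$. For a flow, $cx-\sum_e\phi_e\sigma_e(x)$ is constant on each fiber. By duality, some flow makes this constant equal to $f(z)$. Let $\phi^z$ be the flow of least Euclidean norm among these.

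**Lemma 1.** *For $z,z'\in Z$, the vector $\phi^{z'}-\phi^z$ is a positive combination of at most $|E|$ paths. Their ends lie in $I$ and may coincide, and their inner nodes lie outside $I$. An arc $e$ is used forward only if $\phi^{z'}_e>\phi^z_e$, and backward only if $\phi^{z'}_e<\phi^z_e$.*

*Proof.* Identify the nodes of $I$ and take a conformal decomposition into cycles. Suppose that one cycle $Q$ avoids $I$. For small $\varepsilon>0$, both $\phi^z+\varepsilon Q$ and $\phi^{z'}-\varepsilon Q$ are flows. Their dual values change by opposite amounts, so both are optimal. The sum of their squared norms has decreased, a contradiction. □

Fix a maximal chain $z^0<\dots<z^m$ of $Z$, so that $m\le n-2$. Choose minimizers $x^i$ of $cx$ on the corresponding fibers. Replacing $x^i$ by $x^i\vee x^{i-1}$ successively, we may assume $x^0\le\dots\le x^m$.

Write $\phi^i=\phi^{z^i}$. Let $\mathcal P_i$ be the set of paths that Lemma 1 gives for $\phi^i-\phi^{i-1}$, with weights $\lambda_P$. For $P\in\mathcal P_i$, define numbers $t_{P,v}$ along $P$ by $t_{P,v}=x^{i-1}_v$ at the last node and $t_{P,w}=t_{P,u}+b_e$ on every arc $e=uw$ of $P$. The two ends count as different nodes here.

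Forward arcs of $P$ are tight at $x^i$, and backward arcs are tight at $x^{i-1}$. Hence $x^{i-1}_v-t_{P,v}$ is nondecreasing along $P$ and $x^i_v-t_{P,v}$ is nonincreasing. Looking at the last node, we get

$$x^{i-1}_v\le t_{P,v}\le x^i_v .\tag{4}$$

For an arc $e=uw$ and $v\in\{u,w\}$, define

$$\phi_{e,v}(t)=\phi^0_e+\sum_{P\ni e}\pm\lambda_P\,[t>t_{P,v}],$$

where the sign is $+$ if $P$ uses $e$ forward. Note that $\phi_{e,u}(t)=\phi_{e,w}(t+b_e)$. Put $g_{e,w}(t)=\int_0^t\phi_{e,w}$ and $g_{e,u}(t)=-g_{e,w}(t+b_e)$, and let

$$F_e(x)=g_{e,u}(x_u)+g_{e,w}(x_w)=\int_{x_u+b_e}^{x_w}\phi_{e,w}(t)\,dt,\qquad h(x)=\sum_eF_e(x).$$

**Lemma 2.** *The functions $\phi_{e,v}$ are nonnegative. For $v\notin I$, the function $\sum_{e\ni v}g_{e,v}$ is affine with slope $c_v$. On $DN$, the function $h$ is nonnegative and equals $cx$ plus an affine function of $z$. It vanishes at $x^0,\dots,x^m$.*

*Proof.* By (4), $\phi_{e,v}(t)$ lies between $\phi^{i-1}_e$ and $\phi^i_e$ when $x^{i-1}_v<t\le x^i_v$. For all other $t$ it equals $\phi^0_e$ or $\phi^m_e$.

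At $v\notin I$, the two arcs of a path through $v$ give opposite contributions. This proves the second claim. The third follows, since every function on $\{0,M\}$ is affine.

Finally, if $x^i_u+b_e<t<x^i_w$, then (4) and complementary slackness give $\phi_{e,w}(t)=\phi^i_e=0$. □

We regard $h$ as an affine function and call $h\ge0$ a *chain inequality*. As $h$ is nonnegative at the minimizers of each fiber,

$$\sum_e\phi^{z(x)}_e\sigma_e(x)\le h(x),\qquad x\in DN.\tag{5}$$

**Lemma 3.** *The polytope $\mathrm{conv}(DN)$ is described by $z_0=0$, $z_1=1$, the valid inequalities of the form $z_j\le z_k$, and the chain inequalities for all $c$ and all maximal chains.*

*Proof.* Let $\bar x$ satisfy these conditions. The level sets of $z(\bar x)$ belong to $Z$, so $z(\bar x)$ is a convex combination $\sum_i\mu_iz^i$ of a maximal chain. For every $c$, the corresponding chain inequality gives $c\bar x\ge\sum_i\mu_if(z^i)$. Hence $\bar x$ lies in the Minkowski combination of the fibers of the $z^i$ with weights $\mu_i$. □

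## 3 Points with Small Slack

Until Section 7 we fix one chain inequality. For $\theta>0$ let $Y_\theta=\{x\in DN:h(x)\le\theta\}$. Since $h(p\wedge q)+h(p\vee q)=h(p)+h(q)$ and $h\ge0$, the meet of two points, like their join, has slack at most the sum of their slacks. The meet or join of a compact family is already obtained from $n$ of its members.

**Lemma 4.** *Let $p\le q$ be points of $Y_\theta$ in the fiber of $z$. For every arc $e$ and every end $v$ of $e$,*
$$\int_{p_v}^{q_v}|\phi_{e,v}(t)-\phi^z_e|\,dt\le7n\theta .$$

*Proof.* Set $x^{-1}=-\infty$ and $x^{m+1}=+\infty$. It suffices to show, for $0\le i\le m+1$, that the part of the integral inside $[x^{i-1}_v,x^i_v]$ is at most $7\theta$.

The points $p'=(p\vee x^{i-1})\wedge x^i$ and $q'=(q\vee x^{i-1})\wedge x^i$ belong to $Y_\theta$. They lie in the same fiber, that of $z^k$ with $k\in\{i-1,i\}$. The points $p''=(x^{i-1}\vee p)\wedge q$ and $q''=(x^i\vee p)\wedge q$ belong to $Y_{2\theta}$ and to the fiber of $z$.

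Put $d=q'-p'=q''-p''$. Then $d_v$ is the length of $[p_v,q_v]\cap[x^{i-1}_v,x^i_v]$, and $d$ vanishes on $I$. We may assume $d_v>0$.

Applying (5) to the four points gives
$$\sum_{e'=u'w'}(\phi^k_{e'}+\phi^z_{e'})\,|d_{w'}-d_{u'}|\le6\theta.$$
Every path in the decomposition of $\phi^k-\phi^z$ ends in $I$. So if it contains $v$, then $d$ varies by at least $d_v$ along it. Therefore $|\phi^k_e-\phi^z_e|\,d_v\le6\theta$.

It remains to prove $\int_{p'_v}^{q'_v}|\phi_{e,v}-\phi^k_e|\le\theta$. The integrand is zero if $i\in\{0,m+1\}$.

If $k=i-1$, the integral is at most $\sum\lambda_P(q'_v-t_{P,v})^+$, summed over the paths of $\mathcal P_i$ that contain $e$. Along $P$, the difference $q'-t_P$ ends at zero and decreases only on backward arcs $e'$, by $\sigma_{e'}(q')$. The sum is thus at most $\sum_{e'}\phi^{i-1}_{e'}\sigma_{e'}(q')\le\theta$.

If $k=i$, the integral is at most $\sum\lambda_P(t_{P,v}-p'_v)^+$. Now $p'-t_P$ ends at a nonnegative value and increases only on forward arcs. We get the bound $\sum_{e'}\phi^i_{e'}\sigma_{e'}(p')\le\theta$. □

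For $j\in I$ and $v\in V$, define
$$\alpha^\theta_j(v)=\min\{x_v:x\in Y_\theta,\ z_j=1\},\qquad \beta^\theta_j(v)=\max\{x_v:x\in Y_\theta,\ z_j=0\},$$
with the values $+\infty$ and $-\infty$ for empty sets. Put $a=7n^2$.

**Lemma 5.** *Given $v$ and $\theta$, by looking adaptively at $O(\log n)$ entries of $z\in Z$ one finds $j,k$ with $z_j=1$ and $z_k=0$ such that the interval $B^\theta_v=[\alpha^\theta_j(v),\beta^\theta_k(v)]$ has the following properties.*

1. *For every arc $e\ni v$ there is a constant $\lambda$ with $\int_{B^\theta_v}|\phi_{e,v}-\lambda|\le a\theta$.*
2. *If $v\in I$, then $B^\theta_v$ has at most one point.*

*Proof.* We omit $\theta$ and $v$ from $\alpha$ and $\beta$. Build a sequence in $I$ that starts with $1$. While its last member $j$ has $\alpha_j<\infty$, append an index that minimizes $\beta_i$ subject to $\alpha_i>\alpha_j$. Finally append $0$. Binary search finds consecutive members $j,k$ with $z_j=1$ and $z_k=0$.

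Assume $B^\theta_v\neq\varnothing$. Let $p$ be the join of points attaining $\alpha_i$, for the indices $i$ with $\alpha_i\le\alpha_j$. Let $q$ be the meet of points attaining $\beta_i$, for the other indices. Then $z(q)\le z(p)$, $p_v\le\alpha_j$ and $q_v\ge\beta_k$. So $p$ and $p\vee q$ are points of $Y_{n\theta}$ in the same fiber. This proves 2, and Lemma 4 proves 1. □

We call $B^\theta_v$ a *bracket*. It is a function of $z$.

## 4 Binary Expansions and Tests

A *coordinate* is one of the integers $x_w-x_u+M$, for $x\in X$, written with $L=\log_2M+4$ bits. Up to constants, $x_v$ and $\sigma_e$ are coordinates, and each $z_j$ is a bit of a coordinate. A *condition* prescribes the value of one bit.

Let $U$ be a set of at most four nodes that contains $0$. A *local point* on $U$ is a vector in $\mathbb Z^U$ with $x_0=0$ that satisfies those constraints (1)–(3) which involve only $U$. It *agrees* with a set of conditions if it satisfies the ones that concern coordinates within $U$.

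A *test* is a decision tree with two kinds of queries.

- A *bit query* asks for one bit.
- A *prefix query* takes a coordinate $y$ and an $L$-bit integer $t$. The answer is "$y=t$" or the highest position at which they differ.

Every answer *asserts* some conditions. We say that the condition is *read* if it is the answer to a bit query, or if it is the differing bit in a prefix query. Branches that contradict a condition already read are deleted. A prefix query suffices to compare a coordinate with any real number.

A node of the tree *implies* a statement if, for some $U$ containing the nodes involved, the statement holds at all local points on $U$ that agree with the conditions asserted so far. A leaf is *void* if for some $U$ no local point agrees with them.

All our tests have depth $O(\log^2N)$, and hence $2^{O(\log^3N)}$ leaves. In Section 7 we fix a number $\delta>0$ with $\log(1/\delta)=O(\log^3N)$. Put $\nu=\lceil\log_2L\rceil$ and choose a prime $\pi$ with $\nu/\delta+1\le\pi=O(\nu/\delta)$.

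The following functions on $X$, which do not depend on $h$, are called *features*.

- For each $U$, the local points correspond to the source–sink paths of an acyclic digraph with $L$ layers of $O(1)$ arcs. Layer $k$ chooses bit $k$ of the variables. The nodes record the carries of the subtractions and, for each constraint, the result of comparing the bits seen so far. The arc used in layer $k$ is a feature. It determines bit $k$ of every coordinate within $U$.
- Identify the bit positions with points of $\{0,1\}^\nu$. Let $H_{y,i}$ be the multilinear polynomial over $\mathbb F_\pi$ whose value at position $k\ge i$ is bit $k$ of $y$, and which vanishes at the other points of $\{0,1\}^\nu$. For each coordinate $y$, each $0\le i\le L$ and each $\omega\in\mathbb F_\pi^\nu$, the value $H_{y,i}(\omega)$ is a feature.

Let $\mathcal C\subseteq\mathbb R^X$ be the cone generated by the indicator functions of the events that prescribe the values of at most $D$ features. Here $D=O(\log^3N)$ is large enough for the arguments below. There are $2^{O(\log^4N)}$ pairs of a feature and a value, so $\mathcal C$ has $2^{O(\log^7N)}$ generators. It contains every nonnegative function that is computed by a decision tree of depth $D$ on the features.

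Given $\omega$, we *simulate* a test on $x\in X$ as follows. Bit queries are answered correctly. A prefix query is answered "$y=t$" if $H_{y,0}(\omega)=H_{t,0}(\omega)$. Otherwise, binary search finds $i$ with
$$H_{y,i}(\omega)\ne H_{t,i}(\omega),\qquad H_{y,i+1}(\omega)=H_{t,i+1}(\omega),$$
and the answer is $i$. Bit $i$ of $y$ then really differs from that of $t$. Thus conditions that are read are always true, while the other assertions may be false. A simulation looks at $O(\log^3N)$ features.

Fix a linear functional $\mathcal E$ on $\mathbb R^X$ that is nonnegative on $\mathcal C$. For a function $\psi(x,\omega)$, let $\langle\psi\rangle$ be the average over $\omega$ of $\mathcal E(\psi(\cdot,\omega))$. We identify a conjunction of conditions with its indicator, and a leaf $\Lambda$ with the indicator of the event that the simulation reaches it. We write $\bar\gamma$ for the negation of a condition $\gamma$.

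**Lemma 6.** *Let $S$ be a set of conditions within $U$ that are asserted at a leaf $\Lambda$. Let $\psi$ be an affine function of the bits within $U$. Suppose that $\psi\ge-\Gamma$ at all local points, where $\Gamma\ge0$, and that $\psi\ge0$ at those that agree with $S$. For each $\gamma\in S$, let $W_\gamma$ be a conjunction of at most 13 conditions, each of which is read at $\Lambda$ or equals $\bar\gamma$. Then*
$$\langle\Lambda\psi\rangle\ge-\delta\,\Gamma\sum_{\gamma\in S}\mathcal E(W_\gamma).$$

*Proof.* The function $\psi+\Gamma\sum_{\gamma\in S}\bar\gamma$ is a constant plus a path length in the digraph of $U$, and it is nonnegative on all source–sink paths. Reduce the arc lengths by shortest path potentials. The function becomes a nonnegative combination of $1$ and of indicators of arcs. Its product with $\Lambda$ therefore lies in $\mathcal C$ for every $\omega$. It remains to prove $\langle\Lambda\bar\gamma\rangle\le\delta\,\mathcal E(W_\gamma)$.

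If $\gamma$ is read, then $\Lambda\bar\gamma=0$. Otherwise $\gamma$ concerns a position $k\ge i$ of a coordinate $y$, and reaching $\Lambda$ requires $H_{y,i}(\omega)=H_{t,i}(\omega)$ for a fixed $t$. Let $T_\omega$ be the indicator of this equation. Then $\bar\gamma W_\gamma T_\omega-\Lambda\bar\gamma\in\mathcal C$.

When $\bar\gamma$ holds, $H_{y,i}-H_{t,i}$ is nonzero at $k$. So it has at most $\nu$ zeros on any line $k+s\omega'$, $s\in\mathbb F_\pi$. Its values on the line are determined by $\nu+1$ features. Hence
$$\nu W_\gamma-\sum_{s\ne0}\bar\gamma\,W_\gamma T_{k+s\omega'}\in\mathcal C .$$
For $s\neq0$ and uniform $\omega'$, the point $k+s\omega'$ is uniform. Averaging gives the bound $\frac{\nu}{\pi-1}\mathcal E(W_\gamma)\le\delta\,\mathcal E(W_\gamma)$. □

## 5 Witnesses

A value of $x_v$ is in *$\theta$-conflict* with the condition $z_j=1$ if it is below $\alpha^\theta_j(v)$. It is in $\theta$-conflict with $z_j=0$ if it is above $\beta^\theta_j(v)$.

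A *$\theta$-witness* is a conjunction $W$ of at most 13 conditions for which some arc $e=uw$ has the following property. At every local point on $\{0,u,w\}$ that agrees with $W$, either $F_e>\theta$, or $x_u$ or $x_w$ is in $\theta$-conflict with a condition of $W$.

Every $x\in X$ that satisfies a $\theta$-witness has $h(x)>\theta$. A $\theta$-witness is also a $\theta'$-witness for $\theta'<\theta$. A leaf *finds* $W$ if all conditions of $W$ are read on the way to it.

**Lemma 7.** *Suppose that the answers so far imply that a coordinate $y$ lies on a given side of an interval $J$, at distance at least $\eta>0$, and that $|J|\le128\eta$. After $O(\log N)$ more queries, either the leaf is void, or at most nine bits of $y$ have been read that exclude $y\in J$.*

*Proof.* Assume that $y$ lies to the right of $J$, and let $t$ be the largest value that the coordinate can take in $J$. If there is none, no bit is needed. Find $k\ge0$ with $2^k\le y-t<2^{k+1}$ by binary search, and read bits $k,\dots,k+8$. We have $\eta<2^{k+1}$. So $1\le\lfloor y/2^k\rfloor-\lfloor y'/2^k\rfloor\le258$ for every possible value $y'\in J$. □

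The next lemma turns a conflict, which is a comparison with a long number, into a witness.

**Lemma 8.** *There is a power of two $K=2^{O(\log^2N)}$ with the following property. Suppose that the answers so far imply that $x_v$ is in $\theta$-conflict with a condition that has been read. Then there is a continuation of depth $O(\log^2N)$ in which every leaf is void or finds a $(\theta/K)$-witness.*

*Proof.* We treat a conflict with $z_j=0$. The other case is symmetric. We maintain a node $v$, conditions $z_i=1$ and $z_j=0$ that have been read, and numbers $t,\eta,R,\theta$ such that

$$x_v\ge t\ \text{ is implied},\qquad\alpha^\theta_i(v)\ge t-R,\qquad\beta^\theta_j(v)\le t-\eta .\tag{6}$$

*Start.* Let $t$ be the least nonnegative integer above $\beta^\theta_j(v)$. We claim that $\beta^{\theta/2}_j(v)\le t-\frac12$. Otherwise take $p\in Y_{\theta/2}$ with $z_j=0$ and $p_v>t-\frac12$. For $s$ uniform in $[0,1)$, the point $\lfloor p+s\mathbf 1\rfloor$ lies in the same fiber and has mean $p$. Its entry $v$ is at least $t$ with probability above $\frac12$. One such point therefore lies in $Y_\theta$, a contradiction. So, after halving $\theta$, we can take $i=1$, $\eta=\frac12$ and $R=M+1$.

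*End.* If $R\le128\eta$, apply Lemma 7 to $[t-R,t-\eta]$. The bits obtained, together with $z_i=1$ and $z_j=0$, form a $\theta$-witness.

Otherwise put $\mu=\sqrt{\eta R}$ and $\theta'=\theta/(13an^2)$. We describe a round of $O(\log N)$ queries. It reaches a void leaf, or finds a $\theta'$-witness, or restores (6) with $\theta'$ in place of $\theta$ and with $R/\eta$ replaced by at most $8\sqrt{R/\eta}$. There are $O(\log L)$ rounds, so this proves the lemma.

*Step 1: two points.* If $\beta^{\theta'}_j(v)<t-\mu$, replace $\eta$ by $\mu$ and end the round. Otherwise let $p$ be the meet of all points of $Y_{\theta'}$ with $x_v\ge t-\mu$. Then $p\in Y_{n\theta'}$, $z_j(p)=0$ and $p_v\ge t-\mu$.

By the definition of $p$, the following move is available.

> (I) If $z_k=0$ is read and $\beta^{\theta'}_k(u)<p_u$ for some node $u$, then $\beta^{\theta'}_k(v)<t-\mu$. Replace $j$ by $k$ and $\eta$ by $\mu$, and end the round.

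Let $q$ be the join of $p$ and of all points of $Y_{\theta'}$ with $z_j=0$. Then $q\in Y_{2n\theta'}$ and $z_j(q)=0$, so $q_v\le t-\eta$. Put $\phi=\phi^{z(p)}$, and put $\tau_e=12a\theta'/\phi_e$ when $\phi_e>0$. By (5), $\sigma_e(p)\le\tau_e$.

*Step 2: a path.* Consider walks that start at $v$. They may use an arc $e$ forward with length $\sigma_e(p)$, or backward with length $\tau_e$ if $\phi_e>0$. A walk of length $l$ that ends at $u$ has *value* $p_u+(t-\eta/2-p_v)-l$. Thus a forward step adds $b_e$ to the value, and a backward step subtracts $b_e+\sigma_e(p)+\tau_e$. Call a walk *admissible* if each initial segment has value greater than the entry of $q$ at its end. The trivial walk is admissible, and deleting cycles preserves admissibility.

We claim that some admissible path ends in $I$. Suppose not. Let $x'_u$ be the maximum of $q_u$ and the values of the admissible walks that end at $u$. Then $x'$ and $q$ coincide on $I$. Extending a best walk by a forward step shows that $x'\in DN$.

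Consider $e=uw$ with $\phi_e>0$. If $x'_w>q_w$, a backward step gives $\sigma_e(x')\le\sigma_e(p)+\tau_e$. Otherwise $\sigma_e(x')\le\sigma_e(q)$. Hence
$$h(x')=h(q)+\sum_e\phi_e\big(\sigma_e(x')-\sigma_e(q)\big)\le3n\theta'+12an^2\theta'\le\theta .$$
As $z_j(x')=0$ and $x'_v>t-\eta$, this contradicts (6).

Take an admissible path that ends in $I$. Its length is less than $\mu$. For each of its nodes $u$, let $t_u$ be $\eta/2$ plus the value of the segment that ends at $u$. Then

$$t_v=t,\qquad\beta^{\theta'}_j(u)\le t_u-\eta/2,\qquad t_u\le p_u+\mu .\tag{7}$$

*Step 3: an arc.* Read $z_k$ for the last node $k$ of the path. If $Mz_k\ge t_k$, this condition and $z_j=0$ form a $\theta'$-witness. Otherwise, binary search finds a step from a node $w$ to a node $u$ with $x_w\ge t_w$ and $x_u<t_u$. If the step is forward, the leaf is void. So it uses $e=uw$ backward. Then $\sigma_e>\tau_e$ is implied, and $\tau_e<\mu$.

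By (7), a second move is now available.

> (II) If $z_k=1$ is read and $\alpha^{\theta'}_k(w)>p_w-3\mu$, replace $(v,i,t,\eta,R)$ by $(w,k,t_w,\eta/2,4\mu)$, and end the round.

*Step 4: a witness.* Suppose that some $k$ with $z_k(p)=1$ has $\alpha^{\theta'}_k(w)>p_w-3\mu$. Read $z_k$. Then (II) applies, or (I) applies with the node $k$.

If there is no such $k$, take the join of points attaining $\alpha^{\theta'}_k(w)$ for all $k$ with $z_k(p)=1$, and then its meet with $p$. We obtain $p'\le p$ in the fiber of $p$, with $p'\in Y_{2n\theta'}$ and $p'_w\le p_w-3\mu$. Put $J=[p_w-3\mu,\,p_w-2\mu]$. By Lemma 4,

$$\int_J|\phi_{e,w}(t)-\phi_e|\,dt\le2a\theta'.\tag{8}$$

Now determine the intervals $B^{\theta'}_w$ and $B^{\theta'}_u+b_e$. If one of their left ends exceeds $p_w-3\mu$, then (II) applies, because $\alpha^{\theta'}_k(w)\ge\alpha^{\theta'}_k(u)+b_e$. If one of their right ends is below $p_w-2\mu$, then (I) applies, because $p_u+b_e\ge p_w-\mu$.

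Otherwise both intervals contain $J$. For either of them, (8) shows that the constant $\lambda$ of Lemma 5 satisfies $|\lambda-\phi_e|\,\mu\le3a\theta'$. Since $\phi_e\mu>12a\theta'$, we have $\lambda\ge\phi_e/2$. The union of the two intervals is an interval. So, whenever $x_u\in B^{\theta'}_u$, $x_w\in B^{\theta'}_w$ and $\sigma_e\ge0$,
$$F_e\ge\phi_e\sigma_e/2-2a\theta'.$$
This exceeds $\theta'$ if $\sigma_e>\tau_e/2$. Apply Lemma 7 to $\sigma_e$ and $[0,\tau_e/2]$. The bits obtained, with the four conditions that define the two brackets, form a $\theta'$-witness. □

Conversely, a witness leads to a large term $F_e$.

**Lemma 9.** *After a $\theta$-witness has been read, there is a continuation of depth $O(\log N)$ in which every leaf names an arc $e$, and is void or implies $F_e\ge\theta/n^5$.*

*Proof.* Let $e=uw$ be the arc in the definition of the witness. Compare $x_u$ and $x_w$ with the relevant numbers $\alpha$ and $\beta$. If no conflict appears, name $e$. Otherwise the answers imply two bounds $x_v\ge t$ and $x_{v'}\le t'$ that no point of $Y_\theta$ satisfies together.

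Put $\theta'=\theta/n^5$. For each arc $e=uw$, split $[-M,M]$ into at most $n^3$ pieces on which $\phi_{e,w}$ is constant. Consider the following rules.

- (a) From $x_u\ge s$ infer $x_w\ge s+b_e$.
- (b) For $j\in I\setminus\{0\}$, from $x_j\ge s$ with $s>0$ infer $x_j\ge M$.
- (c) Let $[s_0,s_1]$ be a piece with value $\lambda>0$ and $s_0+\theta'/\lambda\le s_1$. From $x_w\ge s$ with $s\ge s_0+\theta'/\lambda$ infer $x_u\ge\min\{s,s_1\}-\theta'/\lambda-b_e$.

A local point cannot violate (a) or (b). If it violates (c), then $F_e\ge\theta'$.

Start from $x_v\ge t$ and $x\ge0$, and apply all rules in rounds to the best bounds known. Stop when the bound on $x_0$ exceeds $0$ or the bound on $x_{v'}$ exceeds $t'$. The bounds cannot become stable earlier. If they did, they would form a point of $DN$ in which every piece contributes at most $\theta'$ to $h$. This point would lie in $Y_\theta$ and satisfy both bounds.

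We accelerate the process. At any time a rule is *inactive* if its premise is not available. It is *saturated* if it is an applicable rule (b), or a rule (c) with $s\ge s_1$. Otherwise it is *active*, and then it adds a constant to a bound. There are $N^{O(1)}$ changes of status in total.

Suppose that $n+1$ consecutive rounds improve some bound and change no status. Tracing back the last improvement gives $n$ consecutive applications of active rules. Among them is a cycle that leads from a bound $x_u\ge s_2$ to a strictly better bound on $x_u$. It contains a rule (c), as $DN\ne\varnothing$. Let $s_3$ be the least starting value for which the cycle saturates one of its rules. We add a *jump* from $x_u\ge s_2$ to $x_u\ge s_3$. Within $n$ further rounds a status changes.

The process therefore stops after $N^{O(1)}$ rounds. It yields a sequence of $N^{O(1)}$ bounds, each obtained from the preceding one by a rule or a jump. The first is implied to be true and the last to be false. Binary search finds an inference with a true premise and a false conclusion. If it is a rule, we are done.

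If it is a jump, then $s_2\le x_u<s_3$. For every $s$ in this range, the cycle successively derives $x_{u_i}\ge s+d_i$, $0\le i\le k$, where $u_0=u_k=u$ and $d_0=0<d_k$. Binary search finds $i$ with $x_{u_i}-x_u\ge d_i$ and $x_{u_{i+1}}-x_u<d_{i+1}$. Taking $s=x_u$, every agreeing local point on $\{0,u,u_i,u_{i+1}\}$ violates the corresponding rule. □

## 6 Linearizing the Terms $F_e$

From now on $\theta$ ranges over the integer powers of two. We fix a number $0<\varepsilon<1$ with $\log(1/\varepsilon)=O(\log^2N)$, and we put $A=250a$.

If $B^\theta_v\ne\varnothing$, let $\ell^\theta_{e,v}$ be the affine function that interpolates $g_{e,v}$ at the ends of $B^\theta_v$. It is constant if the bracket is a single point. Let $r^\theta_{e,v}$ be $g_{e,v}-\ell^\theta_{e,v}$ on the bracket and zero elsewhere. By Lemma 5, $|r^\theta_{e,v}|\le a\theta$, and its total variation is at most $2a\theta$. By Lemmas 2 and 5,

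$$\sum_{e\ni v}r^\theta_{e,v}=0.\tag{28}$$

Moreover, $\sum_e\ell^\theta_{e,v}$ equals $\sum_eg_{e,v}$ on the bracket, and on all of $\mathbb R$ if the bracket has more than one point.

**Representing a coordinate.** Let $R$ be a nonempty set of values of a coordinate $y$, with diameter $\Delta$. Suppose $\Delta>0$. Cover $R$ by two consecutive dyadic intervals of length $2^k\le2\Delta$. Read bit $k$ of $y$, which selects one of them. The higher bits common to the selected interval are called *expected*. Let $\xi$ be the number in that interval with the same $k$ lowest bits as $y$. If $\Delta=0$, let $\xi$ be the only element of $R$, and call all its bits expected.

In both cases $\xi$ is an affine function of the bits of $y$, and it is always within $4\Delta$ of every element of $R$. If $y$ has all the expected bits, then $\xi=y$. An unexpected bit, together with bit $k$ when $\Delta>0$, excludes $y\in R$. We finish with a prefix query against the left end of the selected interval, or against $\xi$ if $\Delta=0$. This query either reads an unexpected bit or asserts all the expected ones.

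In the next two tests, *alarm* means that the test has found a $(\theta/K)$-witness by the end of the part described first.

**The node test for $(v,\theta)$.** Determine $B^\theta_v$ and $B^{2\theta}_v$, and compare $x_v$ with their ends. If $x_v$ is outside one of them, apply Lemma 8. Then represent $x_v$ on the set $R$ of integers in both brackets. If $R$ is empty, the four conditions that define the brackets form a $\theta$-witness. So does any unexpected bit, together with these conditions and bit $k$.

We define a quantity $\Delta^\theta_{e,v}$ for each $e\ni v$.

- Without alarm, $\Delta^\theta_{e,v}=(\ell^\theta_{e,v}-\ell^{2\theta}_{e,v})(\xi)$. This affine function is at most $3a\theta$ in absolute value on $R$, so $|\Delta^\theta_{e,v}|\le27a\theta$.
- With alarm, locate $x_v$ in a partition of $\{0,\dots,M\}$ into $N^{O(1)}/\varepsilon$ intervals, on each of which all the functions $r^{2\theta}_{e,v}-r^\theta_{e,v}$ vary by at most $\varepsilon\theta$. Let $\Delta^\theta_{e,v}$ be the value of this function at the left end of the interval.

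By (28) and the sentence after it, in both cases

$$\sum_{e\ni v}\Delta^\theta_{e,v}=0.\tag{29}$$

**The arc test for $(e,\theta)$.** Let $e=uw$. Determine $B^\theta_u$ and $B^\theta_w$, compare $x_u$ and $x_w$ with their ends, and apply Lemma 8 if a variable is outside its bracket. Let $G$ be the set of integer pairs $(x_u,x_w)\in B^\theta_u\times B^\theta_w$ with $\sigma_e\ge0$ and $F_e\le\theta$. If $G$ is empty, the four conditions that define the brackets form a $\theta$-witness.

Assume $G\neq\varnothing$. From any point of $G$ we can increase $x_u$ and then decrease $x_w$ within $G$, until we reach the line $\sigma_e=0$. If that line misses the box, we reach one fixed corner instead. So any two points of $G$ are joined within $G$ by at most five segments with directions $(1,0)$, $(0,1)$ or $(1,1)$.

Number these directions so that the largest numbers of unit steps in such segments satisfy $d_1\ge d_2\ge d_3$. Among $x_u,x_w,\sigma_e$, let $y_1$ be the coordinate that is constant in direction 2, and let $y_2$ be the one that is constant in direction 1. The set $R_i$ of values of $y_i$ on $G$ has diameter at most $5d_i$. Write
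$$\ell^\theta_{e,u}(x_u)+\ell^\theta_{e,w}(x_w)=c_0+c_1y_1+c_2y_2 .$$
This function is at most $3a\theta$ in absolute value on $G$. Hence $|c_i|\,d_i\le6a\theta$ for $i=1,2$.

Represent $y_i$ on $R_i$, obtaining $\xi_i$. Again an unexpected bit gives a $\theta$-witness. We define a quantity $\Psi^\theta_e$.

- Without alarm, $\Psi^\theta_e=c_0+c_1\xi_1+c_2\xi_2$. Then $|\Psi^\theta_e|\le243a\theta$.
- With alarm, further queries produce a constant $\Psi^\theta_e$, of absolute value $O(A\theta)$, that is implied to be within $\varepsilon\theta$ of
$$\min\{F_e,A\theta\}-r^\theta_{e,u}(x_u)-r^\theta_{e,w}(x_w).\tag{30}$$

The last step needs only $O(\log(N/\varepsilon))$ queries. The two remainders are handled as in the node test. Once $x_u+b_e$ and $x_w$ are located among the pieces of $\phi_{e,w}$, the term $F_e$ is a sum of at most three nonnegative terms. Each is constant or monotone in a single coordinate. Binary search approximates each of them after truncation at $A\theta$.

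Under simulation, $\Delta^\theta_{e,v}$ and $\Psi^\theta_e$ are functions of $x$ and $\omega$. Put
$$\Phi^\theta_e=\Psi^{2\theta}_e-\Psi^\theta_e+\Delta^\theta_{e,u}+\Delta^\theta_{e,w},$$
and let $\Omega(\theta)$ be the sum of $\mathcal E(W)$ over all $(\theta/K)$-witnesses $W$.

**Lemma 10.** *There is a choice of $\delta$, independent of $h$ and with $\log(1/\delta)=O(\log^3N)$, for which the following holds. Consider a test that runs the four tests defining $\Phi^\theta_e$ and then makes $O(\log N)$ further queries. Mark any set of leaves, each of which finds a $\theta$-witness and is void or implies $F_e\ge2A\theta$. Then*
$$\langle\Phi^\theta_e\rangle\ge A\theta\sum_{\Lambda\text{ marked}}\langle\Lambda\rangle-6\varepsilon\theta\,\Omega(\theta).$$

*Proof.* At each leaf, $\Phi=\Phi^\theta_e$ is an affine function of the bits within $\{0,u,w\}$, and $|\Phi|=O(A\theta)$ for all values of these bits. Let $m_\Lambda=A\theta$ for marked leaves and $m_\Lambda=0$ for the others. We call a quantity *negligible* if it is $O(\delta LA\theta\,\Omega(\theta))$. We distinguish three cases.

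1. *The leaf $\Lambda$ is unmarked and there is no alarm.* Let $S$ consist of the expected bits and the selecting bits of all the representations. They are all asserted at $\Lambda$. At a local point that agrees with $S$, every $\xi$ equals its coordinate. The affine functions $\ell$ then cancel and $\Phi=0$. For an expected bit $\gamma$, let $W_\gamma$ be the witness containing $\bar\gamma$ described above. The selecting bits are read, so they contribute nothing in the proof of Lemma 6. That lemma bounds $\langle\Lambda\Phi\rangle$ from below by a negligible loss.

In the other cases, $\Lambda$ finds a $(\theta/K)$-witness $W$. We use Lemma 6 with $W_\gamma=W$ and with $S$ equal to all conditions asserted within the relevant set $U$. Note that $|S|=O(L)$.

2. *The leaf is void.* Lemma 6 with $\psi=-1$ gives $\langle\Lambda\rangle=O(\delta L)\,\mathcal E(W)$. With $S=\varnothing$, it gives $\langle\Lambda(\Phi-m_\Lambda)\rangle\ge-O(A\theta)\langle\Lambda\rangle$. The loss is again negligible.

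3. *The leaf is not void.* By Lemma 8, each of the four tests that has no alarm has placed its variables inside their brackets. It has also asserted the expected bits. Consider an agreeing local point.

   A node test without alarm gives $\Delta^\theta_{e,v}=(r^{2\theta}_{e,v}-r^\theta_{e,v})(x_v)$. An arc test without alarm gives $\Psi^\theta_e=F_e-r^\theta_{e,u}(x_u)-r^\theta_{e,w}(x_w)$. Hence $F_e\le245a\theta$, and $\Psi^\theta_e$ equals (30). The same holds for $2\theta$. The tests with alarm approximate the same expressions.

   The remainders cancel in $\Phi$, so
   $$\Phi\ge\min\{F_e,2A\theta\}-\min\{F_e,A\theta\}-5\varepsilon\theta\ge m_\Lambda-5\varepsilon\theta .$$
   By Lemma 6, $\langle\Lambda(\Phi-m_\Lambda)\rangle\ge-5\varepsilon\theta\langle\Lambda\rangle$, up to a negligible loss.

The leaves that find a given $W$ satisfy $\sum\langle\Lambda\rangle\le\mathcal E(W)$. So the leaves of case 3 satisfy $\sum\langle\Lambda\rangle\le\Omega(\theta)$. There are $2^{O(\log^3N)}$ leaves in all, and we can choose $\delta$ so that the negligible losses add up to at most $\varepsilon\theta\,\Omega(\theta)$. □

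## 7 The Main Result

**Theorem 11.** *For every set $DN$ defined by (1)–(3), the polytope $\mathrm{conv}(DN)$ has an extended formulation with $2^{O(\log^7N)}$ variables and constraints, where $N=|V|+\log M$.*

*Proof.* Let $n_0=N^{O(1)}$ be the number of conjunctions of at most 13 conditions. Put $\varepsilon=1/(48n^7Kn_0)$ and take $\delta$ from Lemma 10. The cone $\mathcal C$ is now fixed, and it does not depend on $h$.

We claim that every chain inequality $h\ge0$ has $h\in\mathcal C$. By Farkas' lemma, it suffices to prove $\mathcal E(h)\ge0$ for every $\mathcal E$ that is nonnegative on $\mathcal C$.

If $\theta$ is large, no point of $X$ satisfies a $(\theta/K)$-witness. Then no simulation raises an alarm, no point has an unexpected bit, and every variable lies in its bracket. Thus
$$\sum_e\Psi^\theta_e=\sum_v\sum_{e\ni v}\ell^\theta_{e,v}(x_v)=h(x),\qquad x\in X.$$
As $\theta\to0$, the functions $\Psi^\theta_e$ tend to zero uniformly. By telescoping and (29), for any sufficiently large power of two $\bar\theta$,

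$$\mathcal E(h)=\sum_{\theta<\bar\theta}\ \sum_e\langle\Phi^\theta_e\rangle .\tag{31}$$

Let $\rho$ be the supremum of $\theta\,\mathcal E(W)$ over all powers of two $\theta$ and all $\theta$-witnesses $W$, with $\rho=0$ if there is none. It is finite, because $\mathcal E(W)=0$ when $\theta\ge\max_Xh$. Summing a geometric series for each $W$ gives

$$\sum_\theta\theta\,\Omega(\theta)\le2Kn_0\rho .\tag{32}$$

If $\rho=0$, then Lemma 10 without marks proves $\mathcal E(h)\ge0$.

Otherwise, let $\rho$ be attained by $\theta^*$ and $W^*$. Let $\theta_0$ be the largest power of two with $2A\theta_0\le\theta^*/n^5$. For $\theta=\theta_0$ and each arc $e$, continue the four tests as follows. Read the bits of $W^*$. If $W^*$ holds, run the test of Lemma 9, and mark the leaves that name $e$.

For given $x$ and $\omega$, this continuation names the same arc whichever $e$ we started from. So the values $\langle\Lambda\rangle$ of the marked leaves, summed over all $e$, add up to $\mathcal E(W^*)$. For the other values of $\theta$ we mark nothing. Lemma 10, (31) and (32) give
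$$\mathcal E(h)\ge A\theta_0\,\mathcal E(W^*)-12\varepsilon n^2Kn_0\rho\ge\frac{\rho}{4n^5}-\frac{\rho}{4n^5}=0 .$$
This proves the claim.

If $z_j\le z_k$ is valid, its slack equals $z_k(1-z_j)$ on $X$, so it also lies in $\mathcal C$. Let $Q_1,\dots,Q_T$ be the generators of $\mathcal C$, and consider the system
$$(x,\mu)\in\mathrm{aff}\{(p,Q_1(p),\dots,Q_T(p)):p\in X\},\qquad\mu\ge0 .$$
Its projection onto the $x$-space contains $X$. An identity $h=\sum_k\lambda_kQ_k$ on $X$ gives the equation $h(x)=\sum_k\lambda_k\mu_k$ on the affine hull. Hence the projection satisfies all the conditions of Lemma 3, and it equals $\mathrm{conv}(DN)$. □

## 8 The Mixing Set with Several Continuous Variables

The set $CAP$ of [5] has positive capacities $C_t$ that form a divisibility chain. It is defined by
$$s_i+C_tz_t\ge b_{it},\qquad s_i\ge b_i,\qquad z_t\text{ integer},\qquad1\le i\le q,\ \ 0\le t\le m .$$

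**Corollary 12.** *Suppose that the capacities take two values, the larger being $C$, and that all right-hand sides have absolute value at most $UC$ for a positive integer $U$. Then $\mathrm{conv}(CAP)$ has an extended formulation of size $2^{O(\log^7(N+U))}$, where $N$ is the encoding length of the instance.*

*Proof.* Scale the smaller capacity to 1 and put $x_t=-C_tz_t$. At a vertex, some $i$ has $s_i<b_i+C$, since otherwise all $s_i$ and $x_t$ could be shifted by $\pm C$. Each $s_i$ occurs in a tight constraint, and each $z_t$ is minimal. It follows that $|s_i|,|x_t|\le(3U+1)C$ at every vertex. We impose these bounds and add the recession cone of the linear relaxation at the end. The variables $x_t$ of capacity $C$ now take $O(U)$ values.

Let $0=f_0<\dots<f_k<f_{k+1}=1$ list the fractional parts of the right-hand sides, together with $0$ and $1$. At a vertex, each $s_i$ has one of these fractional parts. As in [4, 13], put $\mu_{il}=\lfloor s_i-f_l\rfloor$. Then
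$$\mu_{i0}\ge\dots\ge\mu_{i,k+1}=\mu_{i0}-1,\qquad s_i=1+\sum_{l=0}^k(f_{l+1}-f_l)\,\mu_{i,l+1}.$$
A constraint whose right-hand side $b_{it}$ has fractional part $f_l$ becomes $\mu_{il}-x_t\ge\lfloor b_{it}\rfloor$. The bounds on $s_i$ are treated in the same way.

These are difference constraints with integer data. By total unimodularity, integrality needs to be imposed only through the lists of the variables of capacity $C$. After a translation, Theorem 11 applies. □

The restriction on the number of capacities cannot be dropped.

**Theorem 13.** *For every $k$ there is an instance of $CAP$ with capacities $1,2,\dots,2^k$, with $O(k^2)$ variables and with integer right-hand sides of absolute value $O(2^k)$, whose convex hull has only extended formulations of size $2^{\Omega(k)}$. Linear optimization over $CAP$ is NP-hard.*

*Proof.* Consider a system of difference constraints with $x_0=0$, $|x_v|\le B$ and $x_v\in C_v\mathbb Z$. Write the bounds as difference constraints with $x_0$. The convex hull of its solutions is isomorphic to a face of an instance of $CAP$, built as follows. Take variables $s_v,z_v$ with $s_v+C_vz_v\ge0$, $s_0\ge0$ and $s_v\ge-B$. Replace $x_w-x_u\ge b$ by $s_w+C_uz_u\ge b$, and give the remaining pairs the right-hand side $-2B$. The face is defined by $s_0=0$ and $s_v+C_vz_v=0$ for all $v$.

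We build such a system with $B=2^{k+2}$. Unless stated otherwise, variables have capacity 1. Take $0\le x\le2^k-1$, and let $\chi_l$ be bit $l-1$ of $x$. For $1\le l\le k$ take variables
$$u_l,\bar u_l\in\{x,x+1\},\qquad y_l,\bar y_l\in2^l\mathbb Z,\qquad w_l\ge u_l,\,y_l,\qquad\bar w_l\ge\bar u_l+2^{l-1},\,\bar y_l .$$
Let $d(\cdot)$ denote the distance to $2^l\mathbb Z$. Then
$$(2w_l-u_l-y_l)+(2\bar w_l-\bar u_l-2^{l-1}-\bar y_l)\ \ge\ d(u_l)+2^{l-1}-d(\bar u_l)\ \ge\ 2^{l-1}-1 .$$
We have $d(x+1)-d(x)=1-2\chi_l$. So equality throughout can be attained for every $x$, and it forces $u_l=x+\chi_l$ and $\bar u_l=x+1-\chi_l$. We pass to the face on which equality holds for all $l$.

For $l<l'$ take variables $p_{ll'}\ge u_l,u_{l'}$ and $\bar p_{ll'}\ge u_l,\bar u_{l'}$. On our face, $p_{ll'}+\bar p_{ll'}\ge u_l+x+1$. Equality holds exactly when both variables equal their larger lower bound. In that case
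$$\chi_l\chi_{l'}=u_l+u_{l'}-x-p_{ll'}.$$
Thus a face of $\mathrm{conv}(CAP)$ projects onto the correlation polytope $\mathrm{conv}\{\chi\chi^{T}:\chi\in\{0,1\}^k\}$. Every extended formulation of that polytope has size $2^{\Omega(k)}$ [8].

Optimization over the correlation polytope includes the maximum cut problem. It reduces to optimization over $CAP$ by adding to the objective the slacks of the inequalities that define the successive faces, with large multipliers of polynomial encoding length. □

### 8.1 Transshipments over Time

Consider a network with finite integer capacities $u_e\ge0$, integer transit times $\tau_e\ge0$, sources $S^+$, sinks $S^-$ and an integer time horizon $T>0$. Let $d$ be a supply vector that is nonnegative on $S^+$, nonpositive on $S^-$ and sums to zero.

It is known (see [10, 17]) that $d$ can be routed within time $T$ if and only if $d(Y)\le o(Y)$ for every $Y\subseteq S^+\cup S^-$. Here $o(Y)$ is the minimum of
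$$\sum_{e=vw}u_e\max\{0,\ x_w-x_v-\tau_e\}$$
over all $0\le x\le T$ with $x=0$ on $S^+\cap Y$ and $x=T$ on $S^-\setminus Y$.

**Corollary 14.** *The set of feasible supply vectors has an extended formulation of size $2^{O(\log^7N)}$, where $N$ is the encoding length of the network and the horizon.*

*Proof.* For each arc $e=vw$ add a variable $x_e\in[0,T]$ with $x_e\ge x_v$ and $x_e\ge x_w-\tau_e$. For each terminal $j$ add $\zeta_j\in\{0,T\}$, with $x_j\le\zeta_j$ for a source and $x_j\ge\zeta_j$ for a sink. This defines a set $DN$, in which $Y=\{j:\zeta_j=0\}$. The vector $d$ is feasible exactly when
$$\sum_{e=vw}u_e(x_e-x_v)\ge\sum_jd_j(1-\zeta_j/T)$$
is valid for this set. Dualizing the formulation of Theorem 11, as in [12], expresses validity by a linear system in $d$ and the multipliers. □

## 9 Remarks and Open Questions

- The additional variables of Theorem 11 are explicit, but its equations are given as an affine hull. We have not shown that they can be written down in quasi-polynomial time.
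- For integer variables with range $U$, our bound is quasi-polynomial in $U$ and not in $\log U$. A bound of the second kind would cover the general dual network sets of [4] and would remove the assumption on the right-hand sides in Corollary 12. Our proof reads each $z_j$ exactly, which is no longer possible when the range is exponential.
- We have not tried to optimize the exponent 7, and we prove no lower bound for $\mathrm{conv}(DN)$.
- Theorem 13 uses an unbounded number of capacities. Does Corollary 12 extend to every fixed number of divisible capacities? The convexity of the fibers, on which Lemmas 4 and 8 rely, is lost when there are more than two scales.
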